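# Optimal Tractable Approximations to Robust Conic Optimization Problems with Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how conservative a semidefinite formulation of a robust conic constraint has to be when at most $\Gamma$ of $N$ perturbations are active. Conservatism is measured by the factor by which the uncertainty set is inflated. Our bounds match for budgets $\Gamma\le N^{1/2-\epsilon}$, constraints of order $N^{10}$, and formulations of size $N^L$ with $40\le L\le\min\{\Gamma,N^{\epsilon/20}\}$; the constants depend on $\epsilon$.

**(a)** For semidefinite constraints, the best factor is $\Theta(\Gamma/L)$ when $\Gamma\le N^{c/L}$. For larger budgets it is $\sqrt\Gamma\,N^{\Theta(1/L)}$, up to a factor $O(L)$.

**(b)** For second order cone constraints with a certain right-hand side, the best factor is $\Theta((\Gamma/L)^{1/4})$. If the formulation must itself be a second order cone program and $L$ is fixed, it is $\Theta(\sqrt\Gamma)$.

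The upper bounds come from explicit formulations. The lower bounds allow arbitrary auxiliary variables and use no complexity assumption.

**Key words.** Robust Optimization – Conic Optimization – Budget of Uncertainty – Extended Formulations

## 1. Introduction

Consider a conic constraint whose data depend on $N$ perturbations,

$$A_0(x)+\sum_{j=1}^N z_jA_j(x)\in\mathcal K\qquad\forall z\in\mathcal Z,\tag{1}$$

where the $A_j$ are affine in the decision $x$ and $\mathcal Z$ is the budget set of Bertsimas and Sim [6],

$$\mathcal Z=\{z\in\mathbb R^N:\ \|z\|_\infty\le1,\ \|z\|_1\le\Gamma\}.$$

Outside linear programming, (1) is intractable in general, and one replaces it by a smaller feasible set with a tractable description. Such a replacement is judged by two quantities:

**(a)** the *size* of its description;

**(b)** its *factor* $\alpha$, meaning that it accepts every $x$ that satisfies (1) for the inflated set $\alpha\mathcal Z$.

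Bertsimas and Sim [7] gave a small replacement for every cone. They asked how large its factor is, and reported that they had no theoretical bound. The larger question is what factor any small replacement can achieve. The known results are as follows.

1. **Linear programming (LP).** Constraint (1) has an exact LP description of linear size [6].

2. **Second order cone programming (SOCP).** For ellipsoids there is an exact semidefinite description, and for boxes a constant-factor one, when the right-hand side is certain [2, 3]. Copositive reformulations and their semidefinite approximations cover polyhedral sets [19]. For the related sparse eigenvalue problem, Chan et al. [10] approximate the squared norm within the square root of the sparsity.

3. **Semidefinite programming (SDP).** The matrix cube theorem [5] bounds the factor for boxes in terms of the ranks of the $A_j$. Matrix sum of squares relaxations converge to the robust constraint [22]. For $\Gamma\le\sqrt N$ and matrices of unrestricted rank, we know of no polynomial-size formulation with a proved factor $o(\Gamma)$.

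4. **Lower bounds.** Fawzi [12] and Song and Parrilo [23] bound the size of approximations of the semidefinite cone by small blocks. Bounds for arbitrary semidefinite formulations are known for combinatorial problems [16, 18, 21] and for separable states [13]. We know of none for the factor of (1) under a budget.

In this paper we determine the best factor for both nonlinear cones in the range stated in the abstract. Table 1 summarizes the results.

**Table 1.** Best factor at size $N^L$, for $\Gamma\le N^{1/2-\epsilon}$, constraints of order $N^{10}$ and $40\le L\le\min\{\Gamma,N^{\epsilon/20}\}$. SOCP constraints have a certain right-hand side. The last column refers to centered data (Section 2.3).

| Constraint | Formulation | Best factor | Factor of [7] |
|---|---|---|---|
| SDP, $\Gamma\le N^{c/L}$ | any SDP | $\Theta(\Gamma/L)$ | $\Gamma$ |
| SDP, $\Gamma\ge N^{c/L}$ | any SDP | $\sqrt\Gamma N^{\Theta(1/L)}$, up to $O(L)$ | $\Gamma$ |
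| SOCP | any SDP | $\Theta((\Gamma/L)^{1/4})$ | $\sqrt\Gamma$ |
| SOCP, $L$ fixed | any SOCP | $\Theta(\sqrt\Gamma)$ | $\sqrt\Gamma$ |

For budgets $\Gamma=N^{o(1)}$, therefore, no polynomial-size formulation over the same family of cones improves the order of the factor in [7]. Two improvements are possible. One is to pass from SOCP to SDP. The other applies to SDP constraints with $\Gamma=N^{\Omega(1)}$. Each takes essentially the square root of the factor, and no polynomial-size formulation gains more in the exponent.

Our lower bounds combine a recursive square root decomposition of Kothari and Lin [16] with random restrictions, as in [18]. Pelleriti and Pokutta [21] also evaluate truncated expansions at points that look random on few coordinates. Our measure of closeness is the low-degree likelihood ratio [17]. The linear bound $\Omega(\Gamma/L)$ rests on a family of projectors in which a large subfamily with a common fixed vector can be hidden.

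Section 2 sets up the model, and Section 3 gives the formulations. Section 4 develops a lower bound method, which Section 5 applies to both cones. Section 6 concludes.

## 2. The robust model

### 2.1. Uncertainty set and constraints

The budget $\Gamma\le N$ is a positive integer. Let $\mathcal Z_t$ be the set of vectors in $\{0,\pm1\}^N$ with at most $t$ nonzero entries. Then $|\mathcal Z_t|\le(2N+1)^t$, and the extreme points of $\mathcal Z$ are the vectors of $\mathcal Z_\Gamma$ with exactly $\Gamma$ nonzero entries. The dual norm $\|y\|^*=\max_{z\in\mathcal Z}y'z$ is the sum of the $\Gamma$ largest $|y_j|$. Its epigraph has a description with $O(N)$ linear inequalities.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Euclidean norm of any array. For a tuple $X=(X_1,\dots,X_N)$ of vectors or matrices, put

$$X(z)=\sum_jz_jX_j,\qquad\phi(X)=\max_{z\in\mathcal Z}\|X(z)\|.$$

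The robust SDP constraint of order $m$, on symmetric $m\times m$ matrices, is

$$\mathcal R(\Omega)=\{(A_0,A):\ A_0+\Omega A(z)\succeq0\ \ \forall z\in\mathcal Z\}.\tag{2}$$

The robust SOCP constraint of order $m$, on vectors $a_j\in\mathbb R^m$, is

$$\mathcal R(\Omega)=\{(d,a_0,a):\ \|a_0+\Omega a(z)\|\le d\ \ \forall z\in\mathcal Z\}.\tag{3}$$

The latter is the class SOCP(1) of [7].

### 2.2. Formulations and factors

A *formulation of size $r$* is a set

$$\mathcal C=\{X:\ \exists Y\text{ with }\mathcal L(X,Y)\succeq0\},$$

where $\mathcal L$ is an affine map into the symmetric matrices of order $r$. Linear equations on $(X,Y)$ are allowed and are not counted. It is an *SOCP formulation* if $\mathcal L$ is block diagonal with blocks of order at most two. Every SOCP can be written in this way with a linear increase in size [4].

The formulation has *factor $\alpha$* if

$$\mathcal R(\alpha)\subseteq\mathcal C\subseteq\mathcal R(1).$$

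Substituting the affine maps $A_j(x)$ into $\mathcal C$ approximates any instance of (1). Conversely, (2) and (3) are themselves instances of (1), in which the entries are the decision variables. A lower bound for them is thus a lower bound for one explicit robust problem.

### 2.3. Centered data

We call the data *centered* if $A_0=I$ in (2), or if $d=1$ and $a_0=0$ in (3). Centered data $X$ belong to $\mathcal R(\Omega)$ exactly when $\Omega\phi(X)\le1$. The constraint of [7] then reads $\|(\|X_j\|)_j\|^*\le1$.

**Proposition 1.** *For matrices, $\phi(X)\le\|(\|X_j\|)_j\|^*\le\Gamma\phi(X)$. For vectors the same holds with $\sqrt\Gamma$ in place of $\Gamma$. Both constants are attained if $m\ge\Gamma$.*

*Proof.* The left inequality is the triangle inequality. For matrices use $\|X_j\|\le\phi(X)$. For vectors, averaging over signs gives $\sum_{j\in S}\|X_j\|^2\le\phi(X)^2$ for $|S|\le\Gamma$, and the Cauchy–Schwarz inequality applies. For equality take $X_j=e_je_j'$, respectively $X_j=e_j$, for $j\le\Gamma$, and $X_j=0$ otherwise. □

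Our lower bounds use only centered data. Restricting a formulation of factor $\alpha$ to such data and rescaling gives a formulation $\mathcal D$, of no larger size, with

$$\{X:\phi(X)\le1\}\subseteq\mathcal D\subseteq\{X:\phi(X)\le\alpha\}.\tag{4}$$

Padding with zeros shows that a lower bound for order $m$ holds for all larger orders.

## 3. The proposed approximations and their tractability

The results of this section hold for all $N$, $m$ and $\Gamma$, and for all data.

### 3.1. Semidefinite constraints

**Theorem 1.** *Let $t\ge1$ be an integer. Constraint (2) has*

**(a)** *a formulation of size at most $m(2N+1)^t$ and factor $\Gamma/t$, if $t\le\Gamma$;*

**(b)** *a formulation of size at most $2m(N+1)^{3t}$ and factor $\sqrt\Gamma\,m^{1/(2t)}$.*

*Proof.* (a) Impose $A_0+(\Gamma/t)A(u)\succeq0$ for all $u\in\mathcal Z_t$. These constraints hold on $\mathcal R(\Gamma/t)$. They imply membership in $\mathcal R(1)$, since every extreme point of $\mathcal Z$ is the average of $\Gamma/t$ times its restrictions to $t$-subsets of its support.

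(b) Call a symmetric matrix polynomial $M(z)$ *certified* if

$$M(z)=H_0(z)H_0(z)'+(\Gamma-\|z\|^2)H_1(z)H_1(z)'\qquad\forall z\in\{0,\pm1\}^N,$$

for matrix polynomials $H_0,H_1$ of degree at most $3t$. A scalar polynomial $p$ is certified if $pI$ is. Let $\mathcal C$ consist of the data for which $A_0+A(z)$ is certified.

This is a matrix sum of squares relaxation [22]. It uses two Gram matrices of order at most $m(N+1)^{3t}$, and linear equations obtained by comparing coefficients modulo $z_j^3=z_j$. A certified polynomial is positive semidefinite on $\mathcal Z_\Gamma$, so $\mathcal C\subseteq\mathcal R(1)$.

Let $g=\sqrt\Gamma\,m^{1/(2t)}$. If $(A_0,A)\in\mathcal R(g)$, then $gA_j=A_0^{1/2}\bar A_jA_0^{1/2}$ for some $\bar A$ with $\phi(\bar A)\le1$. Certificates are preserved by congruence. It therefore suffices to show that $I+A(z)/g$ is certified whenever $\phi(A)\le1$. All identities below are on $\{0,\pm1\}^N$.

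Fix a matrix $B$ and put $c_j=\|A_jB\|_F^2$. Let $S$ index the $\Gamma$ largest $c_j$, and let $\lambda=\min_{j\in S}c_j$. Averaging over signs gives $\sum_{j\in S}c_j\le\|B\|_F^2$. Moreover,

$$\sum_{j\in S}c_j-\sum_jc_jz_j^2=\lambda(\Gamma-\|z\|^2)+\sum_{j\in S}(c_j-\lambda)(1-z_j^2)^2+\sum_{j\notin S}(\lambda-c_j)z_j^2.\tag{5}$$

For a word $J=(j_1,\dots,j_i)$, let $z_J=z_{j_1}\cdots z_{j_i}$ and $A_J=A_{j_1}\cdots A_{j_i}$. Define

$$\Phi_i=\sum_{|J|=i}z_J^2\|A_J\|_F^2,\qquad\Phi_0=m.$$

Apply (5) with $B=A_J$, multiply by $z_J^2$, and sum over $J$. This shows that $\Phi_i-\Phi_{i+1}$ is certified for $i<t$. Hence $m-\Phi_t$ is certified.

Since $A(z)^t=\sum_{|J|=t}z_J\cdot z_J^2A_J$, Lagrange's identity gives

$$\|z\|^{2t}\Phi_t-\|A(z)^t\|_F^2=\frac12\sum_{|J|=|J'|=t}\big\|z_Jz_{J'}^2A_{J'}-z_{J'}z_J^2A_J\big\|_F^2.$$

Also, $(\Gamma^t-\|z\|^{2t})\Phi_t$ is $\Gamma-\|z\|^2$ times a sum of squares of polynomials of degree less than $2t$. Adding these two expressions to $\Gamma^t(m-\Phi_t)$ shows that $g^{2t}-\|A(z)^t\|_F^2$ is certified.

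For a vector $h$, the matrix $\|h\|^2I-hh'$ is the sum of the outer squares of the vectors $h_ae_b-h_be_a$, $a<b$. Applying this to the columns of $A(z)^t$ shows that $I-U^{2t}$ is certified, where $U=A(z)/g$. Finally,

$$2t(I+U)=\big(U^{2t}+2tU+(2t-1)I\big)+(I-U^{2t}).$$

The polynomial $y^{2t}+2ty+2t-1$ is nonnegative on $\mathbb R$, hence a sum of squares of polynomials of degree at most $t$. So $I+U$ is certified. □

Multiplying by one perturbation matrix at a time is similar in spirit to Aaronson's postselection argument [1].

### 3.2. Second order cone constraints

**Theorem 2.** *Constraint (3) has*

**(a)** *an SOCP formulation of size $O(Nm)$ and factor $2\sqrt\Gamma$;*

**(b)** *for every integer $1\le t\le\Gamma$, a formulation of size $m+O((3N)^{t+3})$ and factor $2\lceil\Gamma/t\rceil^{1/4}$.*

*Proof.* Let $A$ be the matrix with columns $a_1,\dots,a_N$, and write $\phi=\phi(a)$ and $\Delta=d^2-\|a_0\|^2$. Expanding the square in (3) at $z$ and $-z$ shows that points of $\mathcal R(\alpha)$ satisfy

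$$2\alpha\|A'a_0\|^*\le\Delta,\qquad\alpha^2\phi^2\le\Delta.\tag{6}$$

If $d=0$, such a point is zero and belongs to both formulations below. We thus assume $d>0$ when proving $\mathcal R(\alpha)\subseteq\mathcal C$.

(a) Impose

$$y\ge0,\qquad dy_j\ge\|a_0\pm\Gamma a_j\|^2\ \ \forall j,\qquad\|y\|^*\le\Gamma d.$$

For an extreme point $z$ with support $S$ we have $a_0+Az=\Gamma^{-1}\sum_{j\in S}(a_0+\Gamma z_ja_j)$. By convexity, $\|a_0+Az\|^2\le d\|y\|^*/\Gamma\le d^2$.

Conversely, for a point of $\mathcal R(2\sqrt\Gamma)$ take the smallest admissible $y$. By (6),

$$d\|y\|^*/\Gamma\le\|a_0\|^2+2\|A'a_0\|^*+\Gamma\phi^2\le d^2.$$

(b) Let $h=\lceil\Gamma/t\rceil$. A *chain* is a sequence $u_1,\dots,u_h\in\mathcal Z_t$ whose supports lie in consecutive disjoint intervals of indices. For a symmetric matrix $Y$ let

$$\Psi(Y)=\max_{\text{chains}}\ \sum_{i=1}^h\|Yu_i\|^*.$$

Impose

$$\begin{pmatrix}dI&a_0&A\\a_0'&y_0&y'\\A'&y&Y\end{pmatrix}\succeq0,\qquad y_0+2\|y\|^*+\Psi(Y)\le d.\tag{7}$$

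The function $\Psi$ is a longest path value. Indeed, $\Psi(Y)\le\psi$ holds exactly when there are $\beta_u\ge\|Yu\|^*$ and potentials $\pi_{i,j}$ with $\pi_{0,j}=0$, $\pi_{h,N}\le\psi$ and

$$\pi_{i,j'}\ge\pi_{i-1,j}+\beta_u$$

for $1\le i\le h$, $0\le j\le j'\le N$ and all $u\in\mathcal Z_t$ supported in $(j,j']$. This gives the stated size.

Every $z\in\mathcal Z_\Gamma$ is the sum of a chain, so $z'Yz\le\Psi(Y)$. Hence (7) implies

$$\|a_0+Az\|^2\le d\,(y_0+2y'z+z'Yz)\le d^2.$$

Conversely, take a point of $\mathcal R(\alpha)$ with $\alpha=2h^{1/4}$, and set $y_0=\|a_0\|^2/d$, $y=A'a_0/d$, $Y=A'A/d$. Every signed sum of a chain lies in $2\mathcal Z$. Averaging over signs gives $\sum_i\|Au_i\|^2\le4\phi^2$. Since $\|A'Au\|^*\le\phi\|Au\|$, we obtain $d\,\Psi(Y)\le2\sqrt h\,\phi^2$. By (6),

$$d\,(2\|y\|^*+\Psi(Y))\le\Delta/\alpha+2\sqrt h\,\Delta/\alpha^2\le\Delta,$$

so (7) holds. □

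For $t=1$, part (b) is a convex counterpart of the column selection argument in [10].

## 4. A lower bound on the size of formulations

The following assumption is in force in Sections 4 and 5. The letters $c,C$ denote positive constants that depend only on $\epsilon$.

**Assumption 1.** *We have $0<\epsilon<1/2$, the integer $N$ is sufficiently large in terms of $\epsilon$, and*

$$\Gamma\le N^{1/2-\epsilon},\qquad1\le L\le N^{\epsilon/20}.$$

We put $k=\lceil8L/\epsilon\rceil$, so that $(30k)^4\le N^{\epsilon/4}$. We also fix a formulation $\mathcal D$ of size $r\le N^L$ that satisfies (4).

The plan is to start from random data that $\mathcal D$ must accept. We then take an affine combination of their certificates, with some negative weights, that is still almost a certificate but belongs to data with a large value of $\phi$.

### 4.1. Extrapolating feasible points

Let $W$ be a finite set with the uniform distribution. Let $a$ map $W$ to vectors or to symmetric matrices, and write $\mathbf a(w)=(a(w_1),\dots,a(w_N))$ for $w\in W^N$. We call $a$ *admissible* if

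$$\mathrm E\,a=0,\qquad\|a\|_F\le N^6\text{ everywhere},\qquad\mathrm P(\phi(\mathbf a(w))>1)\le N^{-20}.$$

An *affine rule* $\Pi$ maps a function $g$ on $W^N$ to a linear combination of its values, with real weights that sum to one. For a symmetric matrix $M$, let $\eta(M)=\max\{0,-\lambda_{\min}(M)\}$. The function $\eta$ is convex and positively homogeneous.

**Proposition 2.** *Let $a$ be admissible. There are a matrix function $F$ on $W^N$, of order at most $r$ and with $0\preceq F\preceq rI$, and a function $e$ with $\mathrm E\|e\|_F^2\le4N^{-7}$, such that every affine rule satisfies*

$$\phi(\Pi\mathbf a)\le\big(1+2\eta(\Pi F)\big)\alpha+\sqrt\Gamma\,\|\Pi e\|_F.\tag{8}$$

*For an SOCP formulation, $F$ is block diagonal with blocks of order at most two.*

*Proof.* If $\phi(\mathbf a(w))\le1$, choose a feasible point $\xi(w)=(X(w),Y(w))$ of the formulation with $X(w)=\mathbf a(w)$. For every other $w$, reuse one of these points. Let $e=X-\mathbf a$. Then $\mathrm E\|e\|_F^2\le4N^{13}N^{-20}$.

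Restrict the matrices $\mathcal L(\xi(w))$ to the sum of their ranges. Let $\xi_0=(X_0,Y_0)$ maximize $\det\mathcal L$ over the convex hull of the $\xi(w)$, and put

$$F(w)=\mathcal L(\xi_0)^{-1/2}\mathcal L(\xi(w))\mathcal L(\xi_0)^{-1/2}.$$

The first-order optimality condition gives $\operatorname{tr}F(w)\le r$. These operations preserve a block structure. (Normalizations of this type appear in [8].)

With $\eta=\eta(\Pi F)$, the point $(\Pi\xi+\eta\xi_0)/(1+\eta)$ is feasible. By (4), $\phi(\Pi X+\eta X_0)\le(1+\eta)\alpha$. Since $\phi(X_0)\le1\le\alpha$ and $\phi(\cdot)\le\sqrt\Gamma\|\cdot\|_F$, inequality (8) follows. □

### 4.2. Truncated expansions

We use the orthogonal decomposition $g=\sum_Sg^{=S}$ of a function on $W^N$, with $S\subseteq\{1,\dots,N\}$ [20, Chapter 8]. It is characterized by

$$\mathrm E[g\mid w_J]=\sum_{S\subseteq J}g^{=S}\qquad\text{for all }J.$$

The noise operator $T_\sigma g=\sum_S\sigma^{|S|}g^{=S}$ averages $g$ after resampling each coordinate with probability $1-\sigma$.

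A *planting* is a random probability density $f$ on $W$ such that, for an independent copy $f'$,

$$\mathrm E_{f,f'}\big(\mathrm E_W[ff']\big)^j\le N^{\epsilon j},\qquad1\le j\le2k.\tag{9}$$

Given $f$, draw $w_1,\dots,w_N$ independently with density $f$. Independently, let $K$ contain each index with probability $\Gamma/N$. Define the random affine rule

$$\Pi g=\sum_{S\subseteq K,\ |S|\le2k}2^{-|S|}g^{=S}(w).\tag{10}$$

For $|S|\le2k$, the density of $w_S$ has squared $L_2$ norm at most $N^{\epsilon|S|}$, by (9). Also,

$$\binom Nj(\Gamma/N)^{2j}N^{\epsilon j}\le N^{-\epsilon j}/j!.$$

Two applications of the Cauchy–Schwarz inequality therefore give, for any functions $D_S(w_S)$,

$$\mathrm E\sum_{\substack{S\subseteq K\\j_0\le|S|\le2k}}\|D_S\|_F\le\Big(\sum_{j\ge j_0}\frac{N^{-\epsilon j}}{j!}\Big)^{1/2}\Big(\sum_{j_0\le|S|\le2k}\|D_S\|_{L_2}^2\Big)^{1/2}.\tag{11}$$

The $L_2$ norms refer to the uniform distribution.

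**Proposition 3.** *If $F$ has order at most $r$ and $0\preceq F\preceq rI$, then the rule (10) satisfies*

$$\mathrm E\,\eta(\Pi F)\le r^2(30k)^{4k}N^{-\epsilon k/2}.$$

*Proof.* **Step 1: decomposition into squares.** This step follows Kothari and Lin [16]. For $i\ge0$ let $\sigma_i=1-(i+2)^{-2}$ and $\rho_i=\prod_{j\ge i}\sigma_j$, so that $\rho_0=1/2$. Starting from $F_0=F$, define

$$H_i=F_i^{1/2},\qquad G_i=T_{\sigma_i}H_i,\qquad F_{i+1}=T_{\sigma_i}F_i-G_i^2.$$

The matrix $F_{i+1}$ is a variance of $H_i$. If $0\preceq H\preceq bI$, then

$$0\preceq\mathrm EH^2-(\mathrm EH)^2\preceq\mathrm E(H-bI/2)^2\preceq b^2I/4.$$

Hence $0\preceq F_i\preceq4^{-i}rI$ and $\|H_i\|_F^2\le4^{-i}r^2$. Telescoping gives

$$T_{1/2}F=\sum_{i\ge0}T_{\rho_{i+1}}(G_i^2).\tag{12}$$

**Step 2: truncating one square.** Fix $i$ and drop it from the notation. Put $\lambda=1/(1-\sigma)$ and $h^2=4^{-i}r^2$. For $w,x\in W^N$ let

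$$G_U(w,x)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}G(w_{U'},x_{\overline{U'}}).$$

This symmetric matrix depends on $w$ only through $w_U$, and $G(w_J,x_{\bar J})=\sum_{U\subseteq J}G_U$. Squaring, averaging over a uniform $x$, and applying Möbius inversion gives

$$(G^2)^{=S}=\sum_{U\cup V=S}\mathrm E_x[G_UG_V].$$

Consequently, for every $J$,

$$\sum_{S\subseteq J,\ |S|\le2k}(G^2)^{=S}=\mathrm E_x\Big(\sum_{U\subseteq J,\ |U|\le k}G_U\Big)^2+\sum_{S\subseteq J,\ k<|S|\le2k}D_S,\tag{13}$$

where $D_S$ is the sum of $\mathrm E_x[G_UG_V]$ over the pairs with $U\cup V=S$ and $\max\{|U|,|V|\}>k$. The first term on the right is positive semidefinite.

The contribution of the $i$th term of (12) to $\Pi F$ is the average of (13) over a random $J\subseteq K$, which keeps each element with probability $\rho_{i+1}$. Its value of $\eta$ is thus at most

$$\sum_{S\subseteq K,\ k<|S|\le2k}\|D_S\|_F.\tag{14}$$

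**Step 3: bounding the remainders.** In this step $w$ is uniform. Let $\beta_U=\mathrm E_x\|G_U\|_F^2$. Expansion in a product basis gives

$$\mathrm E\beta_U=2^{|U|}\sum_{S\supseteq U}\sigma^{2|S|}\|H^{=S}\|_{L_2}^2.$$

Since $\binom sa\sigma^{2s}\le\lambda^a$ for all $s\ge a$,

$$\sum_{|U|=a}\mathrm E\beta_U\le(2\lambda)^ah^2.\tag{15}$$

Now fix $U$, $w_U$ and $T\subseteq U$, and consider the sets $V$ with $|V|=b$ and $V\cap U=T$. The matrix $G_V$ is a signed sum of $2^{|T|}$ terms. Each is a difference, along $V\setminus T$, of a function obtained from $G$ by fixing the coordinates in $T$.

Such a restricted function equals $T_\sigma\tilde H$ on the remaining coordinates, with $\|\tilde H\|_F\le h$ everywhere. So (15) applies to it, and

$$\sum_{|V|=b,\ V\cap U=T}\mathrm E[\beta_V\mid w_U]\le4^{|T|}(2\lambda)^{b-|T|}h^2\le(4\lambda)^bh^2.$$

Summing over $T$ and $U$ gives

$$\sum_{|U|=a,\ |V|=b}\mathrm E[\beta_U\beta_V]\le(4\lambda)^{a+b}h^4.$$

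Each $D_S$ has at most $9^k$ terms, and $\|\mathrm E_x[G_UG_V]\|_F^2\le\beta_U\beta_V$. Therefore

$$\sum_{k<|S|\le2k}\|D_S\|_{L_2}^2\le9^k\cdot4\,(4\lambda)^{4k}h^4.$$

By (11) with $j_0=k+1$, the expectation of (14) is at most $2(48\lambda^2)^kh^2N^{-\epsilon k/2}$.

**Step 4: summation.** We have $\lambda^{2k}=(i+2)^{4k}\le(4k)^{4k}\exp(i+2)$. Hence

$$\sum_{i\ge0}2\cdot48^k(i+2)^{4k}4^{-i}\le47\cdot48^k(4k)^{4k}\le(30k)^{4k},$$

and the claim follows from the sublinearity of $\eta$. □

### 4.3. The planting bound

**Theorem 3.** *Let $a$ be admissible, and let $f$ be a planting with $\|\mathrm E_W[fa]\|\ge b$ for every outcome of $f$. Then $\alpha\ge\Gamma b/16$.*

*Proof.* Apply (8) with the rule (10) and take expectations. Since $r^2\le N^{\epsilon k/4}$, Proposition 3 gives $\mathrm E\,\eta(\Pi F)\le1$. Inequality (11) with $j_0=0$ gives $\sqrt\Gamma\,\mathrm E\|\Pi e\|_F\le1$.

The $j$th component of $\Pi\mathbf a$ is $a(w_j)/2$ for $j\in K$, and zero otherwise. Take for $z$ the indicator of the first $\min\{|K|,\Gamma\}$ elements of $K$. Jensen's inequality, conditional on $f$ and $K$, gives

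$$\mathrm E\,\phi(\Pi\mathbf a)\ge\frac b2\,\mathrm E\min\{|K|,\Gamma\}\ge\frac{\Gamma b}4.$$

Here we used $\mathrm E\min\{|K|,\Gamma\}=\Gamma-\frac12\mathrm E\big||K|-\Gamma\big|\ge\Gamma/2$. Thus $\Gamma b/4\le3\alpha+1\le4\alpha$. □

## 5. Optimality of the approximations

Let $l=\lceil20\Gamma\ln N\rceil$. For an $l\times l$ matrix $G$ write

$$\hat G=\begin{pmatrix}0&G\\G'&0\end{pmatrix}.$$

We need two facts, which are proved in the appendices.

**Proposition 4.** *Let $P_1,\dots,P_N$ be real orthogonal projectors of order $D$, with $2lD\le N^{10}$. Suppose that $\|\sum_{j\in S}P_j\|\le\Theta$ whenever $|S|\le\Gamma$. Let $G_1,\dots,G_N$ be independent $l\times l$ matrices of uniform signs. Then, for an absolute constant $C_0\ge1$, with probability at least $1-N^{-28}$,*

$$\phi\big((P_j\otimes\hat G_j)_j\big)\le C_0\sqrt{\Theta l}.$$

**Proposition 5.** *Let $k\le s\le\log_2N$ be an integer, and let $q$ be a prime in $[N^{8/s},2N^{8/s}]$. There are real orthogonal projectors $P_v$ of order $2q^s$, indexed by $v\in\mathbb F_q^{2s}$, and a random subspace $\Lambda\subseteq\mathbb F_q^{2s}$ of dimension $s$, with the following properties.*

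**(a)** *The projectors $P_v$, $v\in\Lambda$, fix a common unit vector.*

**(b)** *For an independent copy $\Lambda'$ and $j\le2k$, we have $\mathrm E|\Lambda\cap\Lambda'|^j\le(2q^k)^j$.*

**(c)** *Let $v_1,\dots,v_N$ be independent and uniform. With probability at least $1-2N^{-s}$, every set $S$ with $|S|\le\sqrt q$ satisfies $\|\sum_{j\in S}P_{v_j}\|\le8s$.*

### 5.1. Semidefinite constraints

**Theorem 4.** *Under Assumption 1, let a formulation of (2) have size at most $N^L$ and factor $\alpha$.*

**(a)** *If $m\ge N$, then $\alpha\ge c\sqrt{\Gamma/L}$.*

**(b)** *If $m\ge N^{10}$, then*

$$\alpha\ge\frac cL\min\big\{\Gamma,\ \sqrt\Gamma\,N^{c/L}\big\}.$$

*Proof.* (a) Let $W$ be the set of $l\times l$ sign matrices, and let $a(G)=\hat G/(C_0\sqrt{\Gamma l})$. This map is admissible by Proposition 4 with $D=1$ and $\Theta=\Gamma$.

To define the planting, choose uniform $u,v\in\{\pm1\}^l$. Give $G$ independent entries with mean $\mathrm EG=\tau uv'$, where $\tau^2=1/(4kl)$. For two independent choices $(u,v)$ and $(\tilde u,\tilde v)$,

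$$\mathrm E_W[ff']\le\exp\big(\tau^2(u'\tilde u)(v'\tilde v)\big).$$

Both inner products are sums of $l$ independent signs. So for $j\le2k$,

$$\mathrm E\big(\mathrm E_W[ff']\big)^j\le\mathrm E\exp\big(j^2\tau^4l\,(v'\tilde v)^2/2\big)\le(1-j^2\tau^4l^2)^{-1/2}\le2.\tag{16}$$

The planted mean of $\hat G$ has norm $\tau l=\sqrt{l/(4k)}$. Theorem 3 gives $\alpha\ge c\sqrt{\Gamma/k}$.

(b) Let $s=\lceil16k/\epsilon\rceil$, so that $32\le s\le CL$. If $s>\log_2N$, then $N^{2/s}\le4$, and the claim follows from (a). Otherwise choose $q$ as in Proposition 5, which is possible by Bertrand's postulate, and put

$$\Gamma_0=\lfloor\sqrt q\rfloor\ge N^{4/s}/2,\qquad\Theta=8s\lceil\Gamma/\Gamma_0\rceil.$$

Let $W$ consist of the pairs $(v,G)$ with $v\in\mathbb F_q^{2s}$ and $G$ an $l\times l$ sign matrix, and define

$$a(v,G)=\frac{P_v\otimes\hat G}{C_0\sqrt{\Theta l}}.$$

These matrices have order $4lq^s\le4lN^9\le N^{10}$. A set of at most $\Gamma$ indices splits into $\lceil\Gamma/\Gamma_0\rceil$ sets of size at most $\Gamma_0$. Propositions 5(c) and 4 therefore show that $a$ is admissible.

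For the planting, draw $v$ uniformly from $\Lambda$, and independently draw $G$ as in (a). The inner product of the uniform densities on $\Lambda$ and $\Lambda'$ is $|\Lambda\cap\Lambda'|$. By Proposition 5(b) and (16), condition (9) holds, because

$$4q^k\le4\cdot2^kN^{8k/s}\le4N^{9\epsilon/16}\le N^\epsilon.$$

By Proposition 5(a), the planted mean of $P_v$ has norm one. The planted mean of $a$ thus has norm $1/(2C_0\sqrt{k\Theta})$. Since $\Theta\le16s\,\Gamma/\min\{\Gamma,\Gamma_0\}$, Theorem 3 gives

$$\alpha\ge\frac{c\,\Gamma}{\sqrt{k\Theta}}\ge\frac cL\sqrt{\Gamma\min\{\Gamma,\Gamma_0\}}.\qquad\square$$

### 5.2. Second order cone constraints

The planting in part (a) below is a variant of the model used in [11] for certifying restricted isometries. Part (b) uses hypercontractivity, as do [12, 23].

**Theorem 5.** *Under Assumption 1, let $m\ge N$, and let a formulation of (3) have size at most $N^L$ and factor $\alpha$.*

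**(a)** *We have $\alpha\ge c\,(\Gamma/L)^{1/4}$.*

**(b)** *If it is an SOCP formulation, then $\alpha\ge c\sqrt\Gamma/L^{3/2}$.*

*Proof.* Let $W=\{\pm1\}^l$ and $a(w)=w/(C_0\sqrt{\Gamma l})$. This map is admissible, as one sees by taking the first columns of the $G_j$ in Proposition 4 with $D=1$. For a uniform $u\in\{\pm1\}^l$, let $\mathrm E_u$ denote expectation over a vector of independent signs with mean $\tau u$. Then $\|\mathrm E_ua\|=\tau/(C_0\sqrt\Gamma)$.

(a) Use this distribution as the planting, with $\tau^4=\epsilon\ln N/(kl)$. For $j\le2k$,

$$\mathrm E\big(\mathrm E_W[ff']\big)^j\le\mathrm E\exp(j\tau^2u'\tilde u)\le\exp(j^2\tau^4l/2)\le N^{\epsilon j}.$$

Theorem 3 gives $\alpha\ge c\tau\sqrt\Gamma\ge c(\Gamma/L)^{1/4}$.

(b) Now take $n=\lceil24L/\epsilon\rceil$ and $\tau=n^{-1/2}$. Draw $K$ as in Section 4.2. Write $g_j=\mathrm E[g\mid w_j]$, and use the affine rule

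$$\Pi g=\mathrm Eg+\frac1n\sum_{j\in K}\big(\mathrm E_ug_j-\mathrm Eg\big).$$

Let $F$ be as in Proposition 2. Fix a unit vector $y$, and let $h$ be the density proportional to $1+y'Fy$. Then $h\le r+1$. We use the inequality $(1-x)_+^2\le2(x\ln x-x+1)$ and the subadditivity of entropy to obtain

$$\sum_j\|(1-h_j)_+\|_{L_2}^2\le2\sum_j\mathrm E[h_j\ln h_j]\le2\ln(r+1).$$

Let $\psi_j(u)=\mathrm E_u(1-h_j)_+\in[0,1]$. The hypercontractive inequality [20, Chapter 9] gives $\|\psi_j\|_{L_n}\le\|(1-h_j)_+\|_{L_2}$. By Markov's inequality,

$$\sum_j\psi_j(u)\le N^{\epsilon/4}\sqrt{2N\ln(r+1)},$$

except with probability $N^{-\epsilon n/4}$.

For such $u$, the sum $\sum_{j\in K}\psi_j(u)$ has mean at most $N^{-\epsilon/4}$. By the Chernoff bound, it exceeds $n$ with probability at most $N^{-\epsilon n/4}$. When it does not, $\Pi h\ge0$. Therefore

$$\mathrm P\big(y'(\Pi F+I)y<0\big)\le2N^{-6L}.$$

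In each block of $F$, let $y$ range over a $1/(6rN)$-net of the unit circle. This requires at most $20r^2N\le N^{4L}$ vectors in total. With probability at least $3/4$, all of them satisfy $y'(\Pi F+I)y\ge0$. Since $\|\Pi F+I\|\le3rN$, we then have $\eta(\Pi F)\le2$.

Moreover,

$$\mathrm E\|\Pi e\|_F\le(1+2\Gamma)\,\mathrm E\|e\|_F\le\Gamma^{-1/2},\qquad\phi(\Pi\mathbf a)=\frac{\tau\min\{|K|,\Gamma\}}{C_0n\sqrt\Gamma}.$$

The expectation of $\min\{|K|,\Gamma\}$ over an event of probability at least $3/4$ is at least $\Gamma/4$. Integrating (8) over the event above gives $\sqrt\Gamma/(4C_0n^{3/2})\le5\alpha+1\le6\alpha$. □

### 5.3. The best factor

**Corollary 1.** *Under Assumption 1, let $m=N^{10}$ and $40\le L\le\Gamma$. Let $\alpha_{\rm SDP}$ and $\alpha_{\rm SOCP}$ be the infima of the factors of all formulations of size at most $N^L$ for (2) and (3), respectively. Then*

$$\frac cL\min\{\Gamma,\sqrt\Gamma\,N^{c/L}\}\ \le\ \alpha_{\rm SDP}\ \le\ \min\{4\Gamma/L,\ \sqrt\Gamma\,N^{60/L}\},$$

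$$c\,(\Gamma/L)^{1/4}\ \le\ \alpha_{\rm SOCP}\ \le\ C\,(\Gamma/L)^{1/4}.$$

*Among SOCP formulations of (3) of this size, the best factor lies between $c\sqrt\Gamma/L^{3/2}$ and $2\sqrt\Gamma$.*

*Proof.* The lower bounds are Theorems 4 and 5. For the upper bounds use Theorem 1(a) with $t=\lfloor(L-10)/2\rfloor$, Theorem 1(b) with $t=\lfloor(L-11)/6\rfloor$, Theorem 2(b) with $t=\lfloor L/4\rfloor$, and Theorem 2(a). □

*Remark 1.* A formulation of factor $\alpha$ for budget $\Gamma$ has factor $\alpha\Gamma/\Gamma'$ for any smaller budget $\Gamma'$. Since $\epsilon$ is arbitrary, the exponents $1/2$ for SDP constraints and $1/4$ for SOCP constraints also cannot be lowered at polynomial size when $\Gamma=N^{1/2+o(1)}$. This includes the budgets of order $\sqrt N$ suggested by the probability bounds in [6].

## 6. Conclusions

For budgets $\Gamma\le N^{1/2-\epsilon}$ and constraints of sufficiently large polynomial order, we determined the conservatism that polynomial-size formulations must accept.

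**(a)** For SDP constraints with $\Gamma=N^{o(1)}$, the factor is of order $\Gamma$. With $\Gamma=N^{\Omega(1)}$, the exponent of $\Gamma$ can be brought arbitrarily close to $1/2$, and not below it.

**(b)** For SOCP constraints with a certain right-hand side, the factor is of order $\sqrt\Gamma$ if the formulation is an SOCP, and of order $\Gamma^{1/4}$ if it may be an SDP.

The lower bounds concern formulations, and do not rule out algorithms of other kinds. We have not determined the best factor for budgets much larger than $\sqrt N$, or for SDP constraints under ellipsoidal uncertainty.

## A. Proof of Proposition 4

Fix $z\in\mathcal Z_\Gamma$ with support $S$, and let $Z=\sum_{j\in S}z_jP_j\otimes\hat G_j$. By symmetry we may take $z_j=1$ on $S$. By Jensen's inequality, replacing the signs by standard Gaussians decreases $\mathrm E\operatorname{tr}Z^{2l}$ by at most a factor $(\pi/2)^l$.

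For Gaussian matrices $g_j$, Wick's formula gives

$$\mathrm E\operatorname{tr}\Big(\sum_{j\in S}P_j\otimes\hat g_j\Big)^{2l}=\sum_\varpi a_\varpi b_\varpi,$$

where $\varpi$ ranges over the pairings of $\{1,\dots,2l\}$. Here $a_\varpi$ is the sum of $\operatorname{tr}(P_{j_1}\cdots P_{j_{2l}})$ over the index sequences in $S$ that are constant on the pairs of $\varpi$. The numbers $b_\varpi$ are nonnegative, and their sum is $\mathrm E\operatorname{tr}\hat g_1^{2l}$.

Buchholz's inequality [9] states that $|a_\varpi|\le\operatorname{tr}(\sum_{j\in S}P_j^2)^l$ for any symmetric matrices $P_j$ and any pairing. (This comparison goes back to [15].) In our case the right side is at most $D\Theta^l$. Gaussian concentration gives $\mathrm E\|g_1\|^{2l}\le(C_1l)^l$ for an absolute constant $C_1$. Hence

$$\mathrm E\|Z\|^{2l}\le2lD\,(\pi C_1\Theta l/2)^l.$$

For a suitable $C_0$, Markov's inequality yields

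$$\mathrm P\big(\|Z\|>C_0\sqrt{\Theta l}\big)\le N^{10}\exp(-2l)\le N^{10-40\Gamma}.$$

A union bound over the at most $N^{2\Gamma}$ vectors $z$ finishes the proof. □

## B. Proof of Proposition 5

We use the Weyl operators of a finite field; see, for example, [14]. The prime $q$ is odd, since $q\ge256$. Let $\omega=\exp(2\pi i/q)$. For $v=(a,b)\in\mathbb F_q^s\times\mathbb F_q^s$, define a unitary operator on the functions $g:\mathbb F_q^s\to\mathbb C$ by

$$(U_vg)(x)=\omega^{\,b'x+a'b/2}\,g(x+a).$$

Then $U_vU_{\tilde v}=\omega^{[v,\tilde v]/2}U_{v+\tilde v}$, where $[v,\tilde v]=a'\tilde b-\tilde a'b$ is a nondegenerate bilinear form.

The operator $P_v=q^{-1}\sum_{\gamma\in\mathbb F_q}U_{\gamma v}$ is the orthogonal projector onto the fixed space of $U_v$. If $[v,\tilde v]\ne0$ and $\gamma\neq0$, then $U_{\gamma\tilde v}$ maps this space into another eigenspace of $U_v$. It follows that $P_vP_{\tilde v}P_v=P_v/q$, and so

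$$\|P_vP_{\tilde v}\|\le q^{-1/2}\qquad\text{if }[v,\tilde v]\ne0.\tag{17}$$

We regard these operators as real matrices of order $2q^s$, which changes no norm.

(a) Let $\Lambda=\{(a,Ba):a\in\mathbb F_q^s\}$, where $B$ is a uniform symmetric matrix. Direct substitution shows that $g(x)=\omega^{-x'Bx/2}$ is fixed by $U_v$ for every $v\in\Lambda$.

(b) The number $|\Lambda\cap\Lambda'|$ has the distribution of $|\ker B|$. There are at most $\binom jhq^{sh+h(j-h)}$ sequences of $j$ vectors with rank $h$. Each lies in $\ker B$ with probability $q^{-sh+\binom h2}$. Therefore

$$\mathrm E|\ker B|^j\le\sum_h\binom jhq^{h(j-h)+\binom h2}\le2^jq^{j^2/2}\le(2q^k)^j.$$

(c) Form a graph on $\{1,\dots,N\}$ by joining $i\ne j$ when $[v_i,v_j]=0$. We exclude two events.

The first event is that some $2s$ of the vectors have rank less than $s$. Then some $s$ of them lie in the span of $s$ others. This has probability at most $N^{2s}q^{-s^2}\le N^{-6s}$.

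The second event is that, for some $4s<n\le\sqrt q$, there is a sequence of $n$ distinct vertices in which $\lceil n/2\rceil$ members each have $s$ earlier neighbors with linearly independent vectors. Expose the vectors in the order of the sequence. For fixed choices of the sequence, the members and their neighbors, the probability is at most $q^{-s\lceil n/2\rceil}$. The second event thus has probability at most

$$\sum_{4s<n\le\sqrt q}(2N)^n(n/q)^{sn/2}\le\sum_{n>4s}\big(2Nq^{-s/4}\big)^n\le\sum_{n>4s}(2/N)^n\le N^{-s}.$$

Suppose that neither event occurs, and that an induced subgraph on $n\le\sqrt q$ vertices has minimum degree at least $4s$. In a random order of its vertices, each has at least $2s$ earlier neighbors with probability at least $1/2$. In some order, then, at least $n/2$ vertices have $2s$ earlier neighbors. Among these neighbors, $s$ have independent vectors, because the first event fails. This is the second event, a contradiction.

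Every set $S$ of at most $\sqrt q$ vertices can therefore be colored greedily with $4s$ colors. For a color class $S'$, the norm of $\sum_{j\in S'}P_{v_j}$ equals that of the block matrix $(P_{v_i}P_{v_j})_{i,j\in S'}$. By (17), this norm is at most $1+|S'|q^{-1/2}\le2$. Summing over the classes gives the bound $8s$. □
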